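# Half-Space Reporting Beyond ⌊d/2⌋: Faster Sparse Attention for Arbitrary Real Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Liang, Sha, Shi and Song accelerate attention by locating its large entries with a half-space reporting (HSR) data structure. With at most quadratic preprocessing, the classical HSR structures save a factor of only $n^{O(1/d)}$ over a linear scan in dimension $d$. We improve the saving to $n^{\Omega(1/(\sqrt d\log^2 d))}$. The result holds on the real RAM, with no assumption on the distribution, magnitude or bit length of the input. It gives the same order of saving for generation decoding and prompt prefilling, both for exact sparse ReLU attention and for Softmax attention with error $n^{-2/5}\|V\|_\infty$. It also improves the classical exponents for exact nearest neighbors and Euclidean minimum spanning trees. Finally, it shows that the largest number of incidences between $n$ points and $n$ half-spaces with no large biclique is $n^{2-\widetilde\Theta(1/\sqrt d)}$.

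## 1 Introduction

An attention head compares each query with all $n$ cached keys, although few keys usually matter. We consider the following two mechanisms, with the factor $1/\sqrt d$ absorbed into the query.

**Definition 1.1 (Softmax and ReLU attention).** For $q\in\mathbb R^d$ and $K,V\in\mathbb R^{n\times d}$, let
$$\mathsf{Attn}_f(q,K,V):=\frac{\sum_j f(\langle q,K_j\rangle)V_j}{\sum_j f(\langle q,K_j\rangle)}$$
whenever the denominator is positive. Softmax attention has $f(u)=e^u$. ReLU attention has $f(u)=\max(u-\vartheta,0)^\alpha$, for a threshold $\vartheta$ and an integer $\alpha\ge1$.

The keys with large scores lie in a half-space, and [CLS+24] retrieve them using HSR. Their decoding algorithm spends $n^{\lfloor d/2\rfloor}$ time on preprocessing. Their prefilling algorithm avoids this cost, but spends $n^{1-1/\lfloor d/2\rfloor}$ time per query even when the answer is empty. The benefit of sparsity is therefore limited by the exponent of HSR, which dates from 1992. We show that this exponent has the wrong order of growth in the regime that attention needs.

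**Our contributions:**

- We give an HSR structure with preprocessing time $\widetilde O(n^{1+\sigma})$ that reports $k$ points in time $\widetilde O(n^{1-\gamma}(k+1)^\gamma)$, where $\gamma=\Omega(\sqrt{\sigma/d}/\log^2d)$ (Theorem 4.1).
- We obtain worst-case algorithms for decoding and prefilling. They need neither Gaussian inputs nor a massive activation property (Theorems 4.2 and 5.1).
- We determine the saving in the exponent of the point/half-space Zarankiewicz problem up to a factor $O(\log^2 d)$ (Corollary 5.3).

**Comparison with Previous Works.** With preprocessing $n^{1+\sigma}$, the classical query exponent is $1-(1+\sigma)/\lfloor d/2\rfloor$ [Mat92b, AEM92, MS93]. Ours is smaller for every fixed $\sigma>0$ and all sufficiently large $d$. For Softmax prefilling with unbounded entries, the exponent $2-1/d$ of [GHS+25] was improved to $2-2/(\lfloor d/2\rfloor+1)$ by [HC26]. We obtain $2-\widetilde\Omega(1/\sqrt d)$ for errors $\epsilon\ge n^{-0.49}$. Those two algorithms also handle much smaller errors.

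**Roadmap.** Sections 2 and 3 give background. Sections 4 and 5 state the results, and Section 6 explains the proof. Sections 7 and 8 close the paper. Complete proofs are in the appendix.

## 2 Related Work

### 2.1 Attention Acceleration

Almost linear algorithms are known for small entries [AS23]. With large entries, quadratic time is conditionally necessary in superconstant dimension [SXY26, GHS+25], so the saving should vanish as $d$ grows. A practical index based on range searching appears in [DA26]. Our passage from HSR to approximate attention uses known sampling ideas [AH08, MLE17].

### 2.2 Half-Space Reporting

The exponent $\lfloor d/2\rfloor$ comes from the number of faces of a polytope. Lower-bound constructions turn hyperplanes into half-spaces by squaring their equations [Eri96, Afs12]. This squares the dimension and yields exponents of order $\sqrt d$. The same gap occurs in incidence bounds [CH23]. Our result shows that, for balanced instances, the squaring is essentially unavoidable.

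### 2.3 Communication and Information

Square-root savings are familiar from disjointness under product distributions [BFS86] and from the log-rank problem [Lov16]. The dichotomy in our proof was suggested by [BFS86]. We also borrow three ideas:

- deriving data structures from non-expansion or communication [ANN+18, AJW25];
- searching by a branching process [CP17];
- relating hypercontractivity to information inequalities [AG76, CC09].

## 3 Preliminary

### 3.1 Notations

The dimension $d\ge2$ and the parameter $\sigma\in[d^{-1/2},1]$ are fixed. Running times are on the real RAM with random bits, and $f$ can be evaluated in constant time. In running times, $O(\cdot)$ may depend on $d$ and $\sigma$, and $\widetilde O(\cdot)$ also hides powers of $\log n$. For a sufficiently small absolute constant $c>0$, put
$$\gamma=\gamma(d,\sigma):=\frac{c\sqrt{\sigma/d}}{\log^2(2d)}.$$
Logarithms are natural. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy. The Euclidean norm is $|\cdot|$, and $\|V\|_\infty$ is the largest absolute entry of $V$.

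### 3.2 Half-Space Reporting (HSR) Data Structure

An HSR structure stores a set $P\subset\mathbb R^d$. Given an open or closed half-space $h$, a *reporting query* returns $P\cap h$, and an *emptiness query* decides whether this set is empty. Given a vector $q$, a *top-$r$ query* returns $r$ points with the largest inner products with $q$.

## 4 Main Results on Generation Decoding

**Theorem 4.1 (Running time of HSR).** Any $n$ points in $\mathbb R^d$ can be preprocessed in time $\widetilde O(n^{1+\sigma})$ so that, with probability at least $1-n^{-10}$, the following hold for all queries simultaneously.

- **Part 1.** An emptiness query takes time $\widetilde O(n^{1-\gamma})$.
- **Part 2.** A reporting query with $k$ answers takes time $\widetilde O(n^{1-\gamma}(k+1)^\gamma)$.
- **Part 3.** A top-$r$ query takes time $\widetilde O(n^{1-\gamma}r^\gamma)$.

All answers are exact.

Since the guarantee covers all queries at once, a query may depend on earlier outputs, as it does in decoding.

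**Theorem 4.2 (Generation decoding).** Let $\epsilon\in(0,1)$. A cache of at most $n$ arbitrary real key-value pairs can be maintained under appends in amortized time $\widetilde O(n^\sigma)$. With high probability, it supports the following for every $q$.

- **Part 1.** Exact ReLU attention in time $\widetilde O(n^{1-\gamma}(k+1)^\gamma)$, where $k$ is the number of activated keys.
- **Part 2.** Softmax or ReLU attention with entrywise error at most $\epsilon\|V\|_\infty$, in time $\widetilde O(n^{1-\gamma}\epsilon^{-2\gamma})$.

At the sparsity level $k=n^{4/5}$ of [CLS+24], Part 1 costs $\widetilde O(n^{1-\gamma/5})$. Part 2 has the same cost for $\epsilon=n^{-2/5}$, whether or not the attention row is concentrated.

## 5 Extension on Prompt Prefilling

In this section $\gamma=\gamma(d,d_0)$ with $d_0=3/4$, so $\gamma=\Theta(1/(\sqrt d\log^2d))$.

**Theorem 5.1 (Prompt prefilling).** For arbitrary $Q,K,V\in\mathbb R^{n\times d}$, with or without a causal mask, the following can be computed with high probability:

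- exact ReLU attention in time $\widetilde O(n^{2-\gamma}(k+1)^\gamma)$, if each row has at most $k$ activated entries;
- Softmax attention with error $\epsilon\|V\|_\infty$ in time $\widetilde O(n^{2-\gamma}\epsilon^{-2\gamma})$.

There are also two geometric consequences.

**Corollary 5.2 (Proximity problems).** After $\widetilde O(n^{7/4})$ preprocessing, exact Euclidean nearest and farthest neighbor queries in $\mathbb R^d$ take time $n^{1-\Omega(\gamma)}$. Bichromatic closest pair, diameter and Euclidean minimum spanning tree can be computed in randomized time $n^{2-\Omega(\gamma)}$.

**Corollary 5.3 (Incidences).** Fix $k$. If the containment graph of $n$ points and $n$ half-spaces in $\mathbb R^d$ has no $K_{k,k}$, then it has $O(n^{2-\gamma})$ edges. For a suitable $k=k(d)$, there are such graphs with $n^{2-O(1/\sqrt d)}$ edges.

The previous upper bound was $O(n^{2-2/(\lfloor d/2\rfloor+1)})$ [CH23]. The lower bound follows from [BK03].

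## 6 Technical Overview

### 6.1 The Obstruction

Write points and half-spaces as vectors $x,y\in\mathbb R^{d+1}$, with containment meaning $\langle x,y\rangle<0$. One level of our data structure covers these pairs by combinatorial rectangles. If no cheap cover exists, duality gives a distribution $\pi$ on negative pairs such that:

- a message about $x$ reveals at most an $O(a)$ fraction as much about $y$, where $a=\gamma$;
- the reverse statement holds with $b\le\gamma/\sigma$;
- almost all independent pairs are positive.

We prove that this forces $ab=\widetilde\Omega(1/d)$.

### 6.2 A Dichotomy on Faces

The points paired with $y$ lie near a subspace $F_y$, an approximate face. Let $s$ be its codimension.

If $s$ is large, a few random faces through $x$ suffice to compute a useful substitute for $x$. Repeating this substitution drives the information about $x$ down while keeping the substitute close to the faces. This gives $a=\widetilde\Omega(s/d)$.

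If $s$ is small, project onto a random reference face. The displacement lies in an $s$-dimensional space. Positivity makes its inner product with $y$ almost always negative on true pairs. By symmetry, it is negative at most about half the time on independent pairs. Thus $\widetilde O(s)$ bits about $y$ reveal a constant amount about $x$, and $b=\widetilde\Omega(1/s)$.

### 6.3 Removing the Dependence on Precision

Real inputs can involve arbitrarily many unrelated scales, so "near a subspace" has no evident meaning. We take a counterexample of minimum dimension. Any direction that contributes too little could be deleted, and we show that this forces a single notion of negligible error.

The reference-face argument also needs different faces to carry almost the same projected distribution. We obtain this by applying the first half of the dichotomy with $x$ and $y$ exchanged.

## 7 Discussion and Future Work

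Three questions remain. Can the reporting time be made $n^{1-\gamma}+k$? Can Softmax attention achieve the same saving with polylogarithmic dependence on $1/\epsilon$? Can the factor $\log^2d$ be removed? The obstacle to the first two is that our rectangles overlap.

## 8 Conclusion

For arbitrary real inputs, half-space search with modest preprocessing saves $n^{\widetilde\Omega(1/\sqrt d)}$ over a scan. Sparse attention inherits this saving in both decoding and prefilling.

---

# Appendix

**Roadmap.** Section A lists limitations. Section B collects tools and states the structural result, Theorem B.6. Sections C, D and E prove it. Section F builds the HSR structure, and Section G applies it to attention.

## A Limitations

The results are asymptotic. One constant in the data structure, depending only on $d$ and $\sigma$, comes from a compactness argument, and we give no bound on it. We have not optimized $c$, and we claim no speedup at practical head dimensions. The lower bound in Corollary 5.3 is combinatorial and is not a lower bound for general algorithms.

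## B Full Background and Definition

### B.1 Geometric and Probability Tools

A hyperplane *crosses* a set if it meets the set without containing it.

**Fact B.1 (Partition theorem [Mat92a]).** Let $N\le n/2$. Any $n$ points in $\mathbb R^r$ can be split into classes of size between $n/N$ and $4n/N$, each lying in a relatively open simplex, so that every hyperplane crosses $O_r(N^{1-1/r})$ of the simplices. For constant $N$ this takes deterministic time $O(n)$.

**Fact B.2 (Radial isotropy [For02, DT05]).** Suppose a finitely supported random vector $x\in\mathbb R^D\setminus\{0\}$ lies in each nonzero proper subspace $F$ with probability less than $\dim F/D$. Then, for some invertible $L$, the vector $Lx/|Lx|$ has second moment matrix $\mathrm{Id}/D$.

**Fact B.3 ([Tro12]).** Independent random symmetric matrices $Z_i$ satisfy $\mathbb E\operatorname{tr}\exp\sum_iZ_i\le\operatorname{tr}\exp\sum_i\log\mathbb Ee^{Z_i}$.

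By John's theorem, each finite set $A\subset\mathbb R^D$ has a positive semidefinite matrix $S_A$ such that, for all $z$,
$$|S_Az|\le\max_{x\in A}|\langle x,z\rangle|\le\sqrt D\,|S_Az|.\tag{1}$$
In particular, $S_A$ maps the unit ball into $\operatorname{conv}(\pm A)$. Hence, if $|\langle x,y\rangle|\le t$ on $A\times B$, then $\|S_AS_B\|\le t$, and $|S_Ay|\le t$ for $y\in B$.

The next lemma is the usual cutting argument [Cla87], with the dependence on the dimension made explicit as in [BKMS21].

**Lemma B.4 (Cutting).** Let $\tau$ be a finitely supported random vector in $\mathbb R^r$. There is a partition of $\mathbb R^r$ into $(2r)^{O(r)}$ parts such that, on each part, $\operatorname{sign}\langle\tau,\cdot\rangle$ is nonconstant with probability at most $1/10$.

*Proof.* For a list of at most $r$ vectors, consider the range of all $\tau$ that are positive on one of them and negative on another. These ranges are Boolean combinations of $2r$ half-spaces, so their VC dimension is $O(r^2\log 2r)$. Take a $1/10$-net for them and add the coordinate vectors. This gives $N=\mathrm{poly}(r)$ vectors.

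Their orthogonal hyperplanes form an arrangement of pointed cones. Take the relatively open cones of its barycentric subdivision. There are at most $(2N)^r$ complete flags of faces, hence at most $(4N)^r$ cones. No net vector has opposite strict signs on two generators of one cone. The net property gives the claim. ∎

### B.2 Limit Systems

We argue in an ultraproduct of finite configurations. Numbers lie in an ultrapower ${}^*\mathbb R$. An *internal* object is an ultraproduct of ordinary objects, and statements about finite configurations transfer to internal ones. *Standard* numbers are ordinary reals, and $u\approx v$ means that $u-v$ is infinitesimal.

An internal probability distribution induces a countably additive Loeb measure [Loe75]. The phrases "almost every" (a.e.) and "positive measure" refer to this measure. We use the following standard facts [Loe75, Kei84].

- Measurable sets are approximated from inside by internal sets, and agree with internal sets up to null sets.
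- Fubini's theorem holds for internal products.
- A countable decreasing family of nonempty internal sets has nonempty intersection (*saturation*).

A *finite partition* has a standard number of internal parts. A *rectangle* is a product of internal sets.

**Definition B.5 (System).** Fix standard $a,b\in(0,1/6]$. A *system of dimension $D$* consists of ultraproducts $X,Y$ of finite families of vectors in $\mathbb R^D$, the uniform distribution $\mu$ on $X$, and internal distributions $\nu$ on $Y$ and $\pi$ on $X\times Y$, satisfying two conditions.

- **Spread.** For some standard $K_0$, every rectangle satisfies $\pi(A\times B)\le K_0\,\mu(A)^{1-a}\nu(B)^{1-b}$.
- **Signs.** We have $\langle x,y\rangle<0$ on the support of $\pi$, and $\langle x,y\rangle>0$ for $\pi_X\times\pi_Y$-a.e. pair.

Here $\pi_X,\pi_Y$ are the marginals. We write $\pi_y$ for the law of $x$ given $y$, and $\pi_x$ for the law of $y$ given $x$. Pairs drawn from $\pi$ are called *edges*.

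To *restrict* a system is to condition $\pi$ on an internal set of positive measure. The result is again a system, and a.e. statements remain true.

**Theorem B.6 (Structure theorem).** There is an absolute $c_0>0$ with the following property. Put $\ell=\log(2D)$. If $ab\le c_0/(D\ell^4)$ and $\max(a,b)\le c_0/\ell^3$, then there is no system of dimension at most $D$.

## C Information Analysis

A *message about $x$* is an internal random variable $W$ that is conditionally independent of $y$ given $x$. Messages about $y$ are defined symmetrically.

**Lemma C.1 (Regularization).** In any system the following hold.

- **Part 1.** There is a standard $K_1$ such that, under $\pi$, every message $W$ about $y$ has $I(W;x)\le4b\,I(W;y)+K_1$.
- **Part 2.** There is an internal distribution $\rho$ on the support of $\pi$, absolutely continuous with respect to $\pi$ as a Loeb measure, such that under $\rho$:
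  - $I(W;y)\le6a\,I(W;x)$ for all messages about $x$;
  - $I(W;x)\le6b\,I(W;y)$ for all messages about $y$.

*Proof.* For an internal distribution $\rho$ on the support of $\pi$, put $\Delta_X=\mathrm{KL}(\rho_X\|\mu)$ and $\Delta_Y=\mathrm{KL}(\rho_Y\|\nu)$. Let $i(x)=\lfloor\log^+(\rho_X(x)/\mu(x))\rfloor$, and define $j(y)$ likewise.

The level sets of $i$ and $j$ have $\mu$-measure at most $e^{-i}$ and $\nu$-measure at most $e^{-j}$. By the spread condition,
$$\mathbb E_\pi e^{(1-2a)i+(1-2b)j}\le K_0\sum_{i,j\ge0}e^{-ai-bj}.$$
The variational formula for relative entropy now gives a standard $K_2$, independent of $\rho$, with
$$(1-2a)\Delta_X+(1-2b)\Delta_Y\le\mathrm{KL}(\rho\|\pi)+K_2.\tag{2}$$

For Part 1, apply (2) to $\pi$ conditioned on $W$, and average. This gives $(1-2a)I(W;x)+(1-2b)I(W;y)\le I(W;y)+K_2$.

For Part 2, let $\rho$ maximize
$$J(\rho)=(1-3a)\Delta_X+(1-3b)\Delta_Y-\mathrm{KL}(\rho\|\pi).$$
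Since $J(\rho)\ge J(\pi)\ge0$, inequality (2) gives $a\Delta_X+b\Delta_Y\le K_2$. So $\mathrm{KL}(\rho\|\pi)\le\Delta_X+\Delta_Y$ is bounded by a standard number, which implies absolute continuity.

Conditioning on $W$ cannot increase the average of $J$. Therefore
$$(1-3a)I(W;x)+(1-3b)I(W;y)\le I(W;x,y).$$
Both claimed inequalities follow. ∎

The next lemma is the first half of the dichotomy.

**Lemma C.2 (Projections).** Suppose the following conditions hold:

- $(x,y)$ has a finitely supported law $\rho$, and $x$ is a unit vector in $\mathbb R^D$;
- $I(W;y)\le\kappa I(W;x)$ for every message $W$ about $x$, where $0<\kappa\le1/2$;
- $P_y$ is an orthogonal projection determined by $y$, and $\bar P=\mathbb EP_y$.

Then, for an absolute constant $C$,
$$\mathbb E\,x^\top\bar Px\le6\,\mathbb E_\rho|P_yx|^2+C\kappa\ell^3+\frac1{100D}.$$

*Proof.* Let $\mathcal N$ be a $1/(1200D)$-net of the unit sphere with at most $(3600D)^D$ points. Choose an integer $m=O(\ell)$ with $2^m\ge\log|\mathcal N|$. Put
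$$k=\lfloor1/(2\kappa)\rfloor,\qquad\tau=1/(2m),\qquad\theta_j=2(1+\tau)^{2(m-j)}\in[2,6].$$
We construct messages $W_0,\dots,W_m\in\mathcal N$ about $x$ and track the score
$$Z_j=\mathbb E\,W_j^\top(\bar P-\theta_jP_y)W_j.$$

Let $W_0$ be the net point nearest to $x$. Then
$$Z_0\ge\mathbb E\,x^\top\bar Px-6\,\mathbb E_\rho|P_yx|^2-1/(100D).\tag{3}$$
Given $W_j$, draw fresh independent samples $y_1,\dots,y_k$ from the law of $y$ given $W_j$. Put $P=\mathbb E[P_y\mid W_j]$, $\widehat P=\frac1k\sum_iP_{y_i}$ and $\theta'=\theta_j/(1+\tau)$. Let $W_{j+1}$ maximize $w^\top(\bar P-\theta'\widehat P)w$ over $w\in\mathcal N$.

*The information halves.* We have
$$I(W_{j+1};x)\le I(y_1,\dots,y_k;W_j)\le k\,I(y;W_j)\le\tfrac12I(W_j;x).$$
Hence $I(W_m;x)\le1$ and $I(W_m;y)\le\kappa$.

*The score changes little.* Since $e^{uP_y}=\mathrm{Id}+(e^u-1)P_y$, Fact B.3 gives, for every real $u$,
$$\mathbb E\operatorname{tr}\exp\big(ku\widehat P-k(e^u-1)P\big)\le D.$$
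Take $u=\pm\tau$ and apply Jensen's inequality. Each of
$$\lambda_{\max}\big(\widehat P-(1+\tau)P\big)\quad\text{and}\quad\lambda_{\max}\big(P/(1+\tau)-\widehat P\big)$$
then has expectation at most $(\log D)/(k\tau)$.

By the choice of $W_{j+1}$, the value $W_{j+1}^\top(\bar P-\theta_{j+1}P)W_{j+1}$ is at least $W_j^\top(\bar P-\theta_jP)W_j$ minus $\theta'$ times the sum of these two eigenvalues. Also $y$ and $W_{j+1}$ are independent given $W_j$. Taking expectations,
$$Z_{j+1}\ge Z_j-24m(\log D)/k.\tag{4}$$

*The final score is small.* Let $R=|P_yW_m|^2\in[0,1]$, and let $\mathbb E_\otimes$ denote expectation with $y$ and $W_m$ independent. The variational formula gives
$$-\mathbb ER\le I(W_m;y)+\log\mathbb E_\otimes e^{-R}\le\kappa-\tfrac12\mathbb E_\otimes R.$$
Thus $Z_m\le2\kappa$. Combine this with (3), (4) and $k\ge1/(4\kappa)$. ∎

## D Scale Analysis

Suppose Theorem B.6 fails. Its numerical hypotheses persist when $D$ decreases, so we may fix a system of **minimum dimension** $D$. Let $\rho$ be given by Lemma C.1.

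We first choose coordinates. The function
$$\Phi(L)=\mathbb E_\rho\big[\log|Lx|+\log|L^{-\top}y|\big]$$
is bounded below by $\mathbb E_\rho\log|\langle x,y\rangle|$. Choose an invertible $L$ with $\Phi(L)$ infinitesimally close to the infimum. Replace $x$ and $y$ by the unit vectors in the directions $Lx$ and $L^{-\top}y$. This preserves all signs.

For symmetric $G$ with $\|G\|\le1$, the function $u\mapsto\Phi(e^{uG}L)$ has second derivative at most $4$. Its derivative at zero is $\operatorname{tr}G(\mathbb E_\rho xx^\top-\mathbb E_\rho yy^\top)$, in terms of the new vectors. Near-minimality makes this derivative infinitesimal. Hence
$$\Sigma:=\mathbb E_\rho xx^\top\approx\mathbb E_\rho yy^\top,\qquad\operatorname{tr}\Sigma=1.\tag{5}$$

A *$t$-rectangle* is a nonempty rectangle on which $|\langle x,y\rangle|\le t$. Let $\mathcal C(t)$ be a countable union of $t$-rectangles with the largest possible $\pi$-measure. Every $t$-rectangle is contained in $\mathcal C(t)$ up to a $\pi$-null set, and hence up to a $\rho$-null set.

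**Lemma D.1 (Deleting a direction).** Let $t>0$ be infinitesimal, and let $\beta\in(0,1]$ be standard. Suppose a unit vector $z$ satisfies $|\langle x,z\rangle\langle z,y\rangle|\le t^{1+\beta}$ on a rectangle $A\times B$. Then a.e. edge in $A\times B$ lies in $\mathcal C(t)$.

*Proof.* Otherwise, restrict $\pi$ to edges of $A\times B$ outside $\mathcal C(t)$. Now every $t$-rectangle is null.

For an internal $A'\subseteq A$ of positive $\pi_X$-measure, let $\mathcal K(A')$ be the convex hull of $\pm A'$ and the ball of radius $t^2$. Let $v(A')\in[0,2D]$ be the standard part of $\log\operatorname{vol}\mathcal K(A')/\log t$. Choose $A'$ with $v(A')>\sup v-\beta/3$, and restrict to $x\in A'$.

Put $N(y)=\max_{x\in A'}|\langle x,y\rangle|$ and $\theta=t^{\beta/3}$. Since $t$-rectangles are null, $N(y)>t$ for a.e. $y$.

For each such $y$, we claim that $A''=\{x\in A':|\langle x,y\rangle|<\theta N(y)\}$ is null. Indeed, $\mathcal K(A'')$ lies in a central slab of $\mathcal K(A')$ of relative width $\theta$. In a symmetric convex body, such a slab has at most a $D\theta$ fraction of the volume. So if $A''$ had positive measure, then $v(A'')\ge v(A')+\beta/3$, which is impossible.

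By the sign condition, $\langle x,y\rangle\ge\theta N(y)$ for a.e. independent pair. Fix $y_0\in B$ with $N(y_0)>t$ for which this holds for a.e. $x$. Define
$$y'=y-\frac{\theta N(y)}{2N(y_0)}\,y_0.$$
Then $\langle x,y'\rangle\ge\theta N(y)/2$ for a.e. independent pair, and $\langle x,y'\rangle\le-\theta^2N(y)/2$ for a.e. edge. Moreover,
$$|\langle x,z\rangle\langle z,y'\rangle|\le t^{1+\beta}\Big(1+\frac{N(y)}{N(y_0)}\Big)\le2t^\beta N(y)<\frac{\theta^2N(y)}2.$$
So projecting $x$ and $y'$ onto $z^\perp$ preserves both signs. After one more restriction we have a system of dimension $D-1$, a contradiction. ∎

**Lemma D.2 (Zero-one law).** If $t$ is infinitesimal and $\rho(\mathcal C(t))>0$, then $\rho(\mathcal C(t^\beta))=1$ for every standard $\beta\in(0,1)$.

*Proof.* For standard $k\ge2$, put $\mathcal C_k=\mathcal C(t^{1-1/k})$. Let $A_k$ be the union of the $x$-sides of its rectangles.

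Let $k\ge3$, and let $A\times B$ be one of these rectangles. Apply Lemma D.1 to $A\times Y$, taking $z$ to be any vector of $B$. Up to null sets, this gives
$$\mathcal C_k\subseteq A_k\times Y\subseteq\mathcal C_{k-1}.$$
So the indicator $W$ of $\bigcap_k\mathcal C_k$ agrees a.e. with an internal function of $x$. By symmetry it also agrees a.e. with an internal function of $y$.

Under $\rho$ we therefore have $H(W)\approx I(W;y)\le6aH(W)$, which forces $H(W)\approx0$. The intersection has positive measure, so it has measure one. ∎

**Lemma D.3 (Deepening).** Put $\beta=1/(20(D+1))$. If $t$ is infinitesimal and $\rho(\mathcal C(t))=1$, then $\rho(\mathcal C(t^{1+\beta/8}))=1$.

*Proof.* Finitely many $t$-rectangles cover all but $10^{-3}$ of $\rho$. Their sides generate finite partitions of $X$ and $Y$. Let $A$ and $B$ be the parts containing $(x,y)\sim\rho$. With probability at least $1-10^{-3}$, the product $A\times B$ is a $t$-rectangle.

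Let $P_A$ and $P_B$ project onto the eigenspaces of $S_A$ and $S_B$ with eigenvalues at least $t^{2/3}$. On a $t$-rectangle, $|P_Ay|$ and $|P_Bx|$ are at most $t^{1/3}\approx0$. Apply Lemma C.2 on each side and use (5). For small enough $c_0$,
$$\mathbb E\operatorname{tr}\Sigma(P_A+P_B)\le1/10.$$
So we can fix a $t$-rectangle $A\times B$ of positive $\rho$-measure with $\operatorname{tr}\Sigma(P_A+P_B)\le1/2$.

By the pigeonhole principle, there is a standard $\theta\in[0.4,0.6]$ such that $S_A$ has no eigenvalue in $[t^{\theta+\beta},t^{\theta-\beta}]$. Let $Q_A$ project onto the eigenspaces of $S_A$ with eigenvalues above $t^\theta$. Let $Q_B$ project onto those of $S_B$ with eigenvalues above $t^{1-\theta}$. Then $Q_A\preceq P_A$ and $Q_B\preceq P_B$. Since $\|S_AS_B\|\le t$, we also have $\|Q_AQ_B\|\le t^\beta\approx0$.

If the ranks of $Q_A$ and $Q_B$ summed to at least $D$, then $Q_A+Q_B\approx\mathrm{Id}$, contradicting the trace bound. So some unit vector $z$ lies in both kernels. By (1),
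$$|\langle x,z\rangle\langle z,y\rangle|\le Dt^{1+\beta}\quad\text{on }A\times B.$$
Lemma D.1 gives $\rho(\mathcal C(t^{1+\beta/4}))>0$. Lemma D.2 completes the proof. ∎

For standard $j\ge1$, let $t_j\in(0,1]$ be the least $t$ for which some $t$-rectangle has $\rho$-mass at least $1/j$. This sequence is nonincreasing, and $\rho(\mathcal C(t))>0$ exactly when $t\ge t_j$ for some $j$. Call a number $u$ **negligible** if $|u|\le t_j$ for every $j$.

**Lemma D.4 (A single scale).** For each $j$ there is $j'$ with $t_{j'}\le t_j^2/2$. Moreover, after restricting $\pi$, the following hold.

- **Part 1.** $\pi(\mathcal C(t_j))=1$ for every $j$.
- **Part 2.** For every unit vector $z$, the number $\langle x,z\rangle$ is non-negligible for a.e. $x$, and $\langle z,y\rangle$ is non-negligible for a.e. $y$.

*Proof.* We claim that $\rho(\mathcal C(t))>0$ implies $\rho(\mathcal C(t^2/2))=1$. For infinitesimal $t$, apply Lemma D.2 and then iterate Lemma D.3.

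For other $t$, partition the sphere into finitely many sets of diameter at most $t^2/4$. Consider a pair of parts with positive $\pi$-measure. By the sign condition, it contains both a negative and a positive inner product. So it is a $(t^2/2)$-rectangle, and the claim follows.

The claim gives the first assertion, and Part 1 for $\rho$. In particular, a negligible number is strictly below every $t_j$. Negligible numbers are closed under sums, square roots, standard multiples, and division by non-negligible numbers.

Suppose $\langle x,z\rangle$ is negligible on a set of positive $\rho_X$-measure. Then $|\langle x,z\rangle|\le\delta$ on an internal set of positive measure, for some negligible $\delta>0$. Lemma D.1 gives $\rho(\mathcal C(\sqrt\delta))>0$, which is impossible. The same argument applies to $y$. This proves Part 2 for $\rho$.

Finally, restrict $\pi$ to the pairs with $\rho(x,y)\ge\pi(x,y)/2$. This set has $\rho$-mass at least $1/2$, so it has positive $\pi$-measure. The restriction is at most a standard multiple of $\rho$, so it inherits both parts. ∎

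## E Face Analysis

We continue with the system of Lemma D.4. Inner products are now negligible on a.e. edge. They are positive and non-negligible on a.e. independent pair.

**Lemma E.1 (Approximate faces).** After restricting $\pi$, there are internal families of subspaces $F_y$ and $G_x$, of codimensions $s$ and $s'$, with the following properties.

- **Part 1.** $1\le s\le CaD\ell^3$ and $1\le s'\le CbD\ell^3$, for an absolute constant $C$.
- **Part 2.** A fixed $s$-dimensional subspace $T$ is complementary to every $F_y$. Let $\Pi_y$ be the projection onto $F_y$ along $T$. For one negligible $\delta>0$, every edge satisfies $|x-\Pi_yx|\le\delta$.
- **Part 3.** For each standard $\eta>0$ there is $j$ such that, with maxima over unit vectors,
$$\mathbb E_y\max_{w\in T^\perp}\pi_y\big(|\langle x,w\rangle|\le t_j\big)\le\eta,\qquad\mathbb E_x\max_{z\in G_x}\pi_x\big(|\langle z,y\rangle|\le t_j\big)\le\eta.$$

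*Proof.* Let $s$ be the largest integer for which some internal family $F_y$ of codimension $s$ makes $\operatorname{dist}(x,F_y)$ negligible with positive probability. The choice $F_y=y^\perp$ shows that $s\ge1$. Restrict to an internal set of such edges. Then choose $s'$ and $G_x$ in the same way, using $\operatorname{dist}(y,G_x)$. Both maximality properties survive further restriction.

By a maximal-minor choice and Cramer's rule, each $F_y$ has a coordinate complement with $\|\Pi_y\|\le D$. Restrict $y$ so that this complement is a fixed $T$. The maximum of $|x-\Pi_yx|$ over the support is attained, so it is negligible. This proves Part 2.

Suppose the first bound in Part 3 fails for every $j$. By saturation, it fails with a negligible number in place of $t_j$. So there are unit vectors $w_y\in T^\perp$ with $\langle x,w_y\rangle$ negligible on a set of positive measure.

Since $\langle\Pi_yw_y,w_y\rangle=1$, the orthogonal projection of $w_y$ onto $F_y$ has length at least $1/D$. On that set, $x$ is therefore at negligible distance from $F_y\cap w_y^\perp$. This contradicts the maximality of $s$. The second bound follows in the same way from the maximality of $s'$.

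For Part 1, apply Lemma C.1 to the current system, obtaining a new distribution $\rho'$. By Lemma D.4, every proper subspace is $\rho'_X$-null. So Fact B.2 gives a map $L$, which we scale to have $\|L\|=1$.

Let $z$ be a top right singular vector of $L$. Then $|Lx|\ge|\langle x,z\rangle|$, which is a.e. non-negligible. Hence $Lx/|Lx|$ is a.e. infinitesimally close to $LF_y$. Apply Lemma C.2 to this unit vector and the projections onto $(LF_y)^\perp$. Up to an infinitesimal,
$$\frac sD\le6Ca\ell^3+\frac1{100D}.$$
Since $s\ge1$, this gives the bound on $s$. The bound on $s'$ is symmetric. ∎

For $w\in T^\perp$, write $\phi_y(w)=\pi_y(\langle x,w\rangle>0)$.

**Lemma E.2 (Nearly equal conditional laws).** There are an internal set $Y_0$ of positive measure and a non-negligible $t_*>0$ such that, for all $y,y'\in Y_0$ and all unit $w\in T^\perp$,
$$|\phi_y(w)-\phi_{y'}(w)|\le0.03,\qquad\pi_y\big(|\langle x,w\rangle|\le t_*\big)\le0.01.$$

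*Proof.* Put $\eta=10^{-3}$, and let $t_*$ be the value $t_j$ from Part 3 of Lemma E.1. Choose $t$ among the $t_j$ with $2\sqrt{Dt}<t_*$. By Lemma D.4, there are finite partitions of $X$ and $Y$ such that all but $\eta$ of $\pi$ lies on pairs of parts that form $t$-rectangles. Discard the null parts.

*Most parts are nearly low-dimensional.* Call a part $A$ *thick* if $S_A$ has more than $s'$ eigenvalues that are at least $\sqrt t$. For $x$ in a thick part, the span of the corresponding eigenvectors meets $G_x$ in a unit vector $z_x$. On a $t$-rectangle,
$$|\langle z_x,y\rangle|\le t^{-1/2}|S_Ay|\le\sqrt t\le t_*.$$
By Part 3 of Lemma E.1, the thick parts have total mass at most $2\eta$.

By (1), every other part $A$ lies within $\sqrt{Dt}$ of a subspace $U_A$ of dimension $s'$. For $x\in A$, choose distinct points $\hat x\in U_A$ with $|x-\hat x|<t_*$.

*Crossed classes carry little mass.* Apply Fact B.1 inside each $U_A$, with a large standard $N$. We obtain $O(N)$ classes $A_i$ in total, each with $\mu(A_i)\le4/N$. Here and below, implicit constants are independent of $N$.

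Say that $w$ crosses a class if the condition $\langle\hat x,w\rangle>0$ is nonconstant on it. Every $w$ crosses $O(N^{1-1/s'})$ classes. For each $y$, choose $w_y$ maximizing the $\pi_y$-mass of the crossed classes. Let $B_i=\{y:w_y\text{ crosses }A_i\}$. Then $\sum_i\nu(B_i)=O(N^{1-1/s'})$. The spread condition and concavity give
$$\sum_i\pi(A_i\times B_i)\le K_0(4/N)^{1-a}\sum_i\nu(B_i)^{1-b}=O\big(N^{a-(1-b)/s'}\big).$$
For small $c_0$ we have $as'\le CabD\ell^3<1/2$, so the exponent is negative. Fix $N$ making the sum at most $\eta$.

*Choice of $Y_0$.* Let $e(y)$ be the sum of three $\pi_y$-masses:

- the mass of the thick and discarded parts;
- the largest mass of a set $\{|\langle x,w\rangle|\le t_*\}$ with unit $w\in T^\perp$;
- the mass of the classes crossed by $w_y$.

Then $\mathbb Ee(y)\le5\eta$, so $e(y)\le0.01$ with probability at least $1/2$.

Let $R_w$ be the union of the classes on which $\langle\hat x,w\rangle>0$ throughout. For every unit $w\in T^\perp$ we have $|\phi_y(w)-\pi_y(R_w)|\le e(y)$.

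The vectors $(\pi_y(A_i))_i$ are bounded and have standard dimension. So some internal set $Y_0\subseteq\{e\le0.01\}$ of positive measure has all these vectors within $0.01$ of one another in $\ell_1$. This set has both required properties. ∎

Restrict to $y\in Y_0$, which leaves each $\pi_y$ unchanged. The next lemma is the second half of the dichotomy.

**Lemma E.3 (The reference face).** Let $B\subseteq Y_0$ be internal and of positive measure. There is an internal function $W$ on $B$, with at most $(2s)^{O(s)}$ values, such that $I(W;x\mid y\in B)\ge1/5$. The constant in the exponent is absolute.

*Proof.* Condition throughout on $y\in B$. Let $(x,y)$, $(x_0,y_0)$ and $(x',y')$ be independent edges. Say that a pair $(u,v)$ *passes* if
$$\langle u-\Pi_{y_0}u,\,v\rangle<-\delta.$$

*The edge $(x,y)$ usually passes.* Put $w=\Pi_{y_0}^\top y\in T^\perp$. We have $\langle x_0,w\rangle\ge\langle x_0,y\rangle-\delta$, which is a.e. positive and non-negligible. Hence $|w|$ is a.e. non-negligible, and $\mathbb E\phi_{y_0}(w)\approx1$.

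By Lemma E.2, with probability at least $0.95$ we have $\langle x,w\rangle>t_*|w|>\delta$. Since $\langle x,y\rangle<0$, the edge then passes.

*The independent pair $(x',y)$ passes at most about half the time.* Put $w'=(\Pi_{y_0}-\Pi_{y'})^\top y\in T^\perp$. Because $|x'-\Pi_{y'}x'|\le\delta$, passing implies $\langle x',w'\rangle>0$.

This last event has probability $p=\mathbb E\phi_{y'}(w')$. Exchanging $y_0$ and $y'$ negates $w'$, so
$$p=\mathbb E\phi_{y_0}(-w')\le\mathbb E\phi_{y'}(-w')+0.03\le1-p+0.03.$$
Thus $p\le0.515$.

*A short message retains the gap.* Fix $y_0$ for which the two passing probabilities differ by at least $0.435$. The test is now the sign of an inner product in dimension $s+1$, between
$$\tau(x)=(x-\Pi_{y_0}x,\ \delta)\in T\oplus{}^*\mathbb R\qquad\text{and}\qquad(y_T,1),$$
where $y_T$ is the orthogonal projection of $y$ onto $T$.

Apply Lemma B.4 to $\tau(x)$, and let $W$ be the part containing $(y_T,1)$. Consider the event that $\langle\tau(x),\cdot\rangle$ is negative somewhere on $W$. It contains the passing event. When $x$ and $y$ are independent, its probability exceeds the passing probability by at most $0.1$.

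So the law of $(x,W)$ has total variation distance at least $1/3$ from the product of its marginals. Pinsker's inequality gives $I(W;x)\ge2/9$. ∎

**Proof of Theorem B.6.** Apply Lemma E.3 to $Y_0$, then to each resulting part of positive measure, and continue for a standard number $m$ of rounds. By the chain rule, the final partition $W$ satisfies
$$H(W)\le Cms\log(2s),\qquad I(W;x)\ge m/6.$$
Apply Part 1 of Lemma C.1 and let $m\to\infty$. This gives $bs\log(2s)\ge1/(24C)$.

By Lemma E.1, however, $bs\log(2s)=O(abD\ell^4)=O(c_0)$. For small enough $c_0$ this is a contradiction. ∎

## F Running Time of Half-Space Reporting

We now return to ordinary finite configurations.

**Lemma F.1 (Fractional cover).** For every $\theta>0$ there is $\delta>0$ with the following property. Suppose that:

- $X,Y$ are finite families in $\mathbb R^{d+1}$ with all inner products $\langle x,y\rangle$ nonzero;
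- $\mu$ is uniform on $X$, and $\mu\{x:\langle x,y\rangle<0\}\le\delta$ for every $y$.

Then there are weights $z_{A,B}\ge0$ on the rectangles such that every negative pair is covered with total weight at least $3$, and
$$\max_y\sum_{A,\ B\ni y}z_{A,B}\,\mu(A)^{1-\gamma}\le\theta,\qquad\sum_{A,B}z_{A,B}\,\mu(A)^{1+\sigma}\le\theta.$$

*Proof.* Suppose there are counterexamples with $\delta\to0$. Each has a negative pair, so $m:=|X|\ge1/\delta\to\infty$. Put $K_0=3/\theta$. Farkas' lemma gives probability distributions $\pi$ on the negative pairs and $\nu$ on $Y$ with
$$\pi(A\times B)\le K_0\big(\mu(A)^{1-\gamma}\nu(B)+\mu(A)^{1+\sigma}\big).\tag{6}$$

For each $x$, let $B_x=\{y:\pi(x,y)>2K_0m^{\gamma-1}\nu(y)\}$. By (6), $\pi(\{x\}\times B_x)\le2K_0m^{-1-\sigma}$. Delete all these pairs, losing total mass $o(1)$. The remaining measure satisfies (6), and also
$$\pi(A\times B)\le2K_0m^\gamma\mu(A)\nu(B).\tag{7}$$

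Put $a=\gamma$, $b=\gamma/(\sigma+\gamma)$ and $r=\nu(B)^{1/(\sigma+\gamma)}$. There are three cases.

- If $r\le1/m$, then (7) bounds $\pi(A\times B)$ by $2K_0\mu(A)\nu(B)^{1-b}$.
- If $\mu(A)\le r$, then (6) bounds it by $2K_0\mu(A)^{1-a}\nu(B)$.
- Otherwise, split $A$ into at most $3\mu(A)/r$ pieces of measure at most $r$. The previous case gives the bound $6K_0\mu(A)\nu(B)^{1-b}$.

After normalization, the ultraproduct therefore satisfies the spread condition. That condition bounds $\pi_X$ and $\pi_Y$ by powers of $\mu$ and $\nu$, so $\pi_X\times\pi_Y$ is absolutely continuous with respect to $\mu\times\nu$. Since $\delta\to0$, the sign condition holds as well.

We have obtained a system of dimension $d+1$ with $ab\le c^2/(d\log^4(2d))$. As $\sigma\ge d^{-1/2}$, also $\max(a,b)\le c/(d^{1/4}\log^2(2d))$. For small $c$, this contradicts Theorem B.6. ∎

### F.1 One Node of the Tree

A node $v$ stores a nonempty set $P_v$ of distinct points. It is a leaf if $|P_v|$ is below a large constant.

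Otherwise, apply Fact B.1 with a large constant $N$. Clip the simplices by an open box containing $P_v$, so that each *cell* is a relatively open polytope with $O_d(1)$ vertices. Let $X$ list these vertices, separately for each cell, so that $|X|=\Theta_d(N)$.

For $A\subseteq X$, let $P_v(A)$ be the union of the classes whose cells have a vertex in $A$. For some constant $C_0\ge1$ depending only on $d$,
$$|P_v(A)|\le C_0\,\mu(A)\,|P_v|.$$
Take $\theta=1/(4C_0^2)$ and the corresponding $\delta$ from Lemma F.1.

It suffices to treat open half-spaces $h$, since a closed half-space agrees with an open one on any finite set. Call $h$ *deep* at $v$ if it contains more than $\delta|X|$ vertices. A cell with a vertex in $h$ is either contained in $h$ or crossed by its boundary. Only $O_d(N^{1-1/d})$ cells are crossed. So, for large enough $N$, a deep half-space contains a whole class.

The *type* of any other half-space is the set of vertices it contains. Let $Y$ hold one representative of each type, with no vertex on its boundary. In homogeneous coordinates, Lemma F.1 applies to $X$ and $Y$.

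Discard the rectangles with $C_0\mu(A)>1/2$. Their total weight is at most $\theta(2C_0)^2=1$. Round the other weights up to multiples of $1/Z$, for a large constant power of two $Z$. Every vertex-type containment is now covered with weight at least $2$, and for every type $y$,
$$\sum_{A,\ B\ni y}z_{A,B}|P_v(A)|^{1-\gamma}\le\tfrac12|P_v|^{1-\gamma},\qquad\sum_{A,B}z_{A,B}|P_v(A)|^{1+\sigma}\le\tfrac12|P_v|^{1+\sigma}.\tag{8}$$
The weights depend only on a set system of constant size, so they can be read from a fixed table.

**Algorithm 1 (Half-space emptiness).**

- **Init**($v$). If $v$ is not a leaf, perform $Zz_{A,B}$ independent trials of success probability $1/Z$ for each nonempty rectangle $A\times B$. Each success creates a child with point set $P_v(A)$ and label $B$. Initialize the children independently.
- **Query**($v,h$). At a leaf, test the stored points. If $h$ is deep at $v$, record "nonempty" and end this branch. Otherwise, visit every child whose label contains the type of $h$.

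**Lemma F.2 (One tree).** Algorithm 1 has the following properties.

- **Part 1.** $\mathbb E\sum_v|P_v|\le2n^{1+\sigma}$, so the expected preprocessing time is $O(n^{1+\sigma})$.
- **Part 2.** For each $h$, the expected query time is $O(n^{1-\gamma})$.
- **Part 3.** For each $p\in P\cap h$, with probability at least $1/2$ the query reaches a leaf or deep node that contains $p$.

*Proof.* By (8), the expected sum of $|P_v|^{1+\sigma}$ over a level is at most half that of the previous level. The same holds for the sum of $|P_v|^{1-\gamma}$ over visited nodes. A node costs $O(|P_v|)$ to build and $O(1)$ to visit. This proves Parts 1 and 2.

For Part 3, use induction on $|P_v|$, noting that a child has at most half the points of its parent. Suppose $v$ is neither a leaf nor deep. The cell of $p$ has a vertex in $h$, and this containment is covered with weight at least $2$. So at least $2Z$ trials would each create a visited child containing $p$. By induction, the failure probability is at most $(1-1/(2Z))^{2Z}<1/2$. ∎

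### F.2 Proof of Theorem 4.1

**Part 1.** Merge duplicate points and build $O(\log n)$ independent trees. Abort a construction or a search once it exceeds sixteen times its expected-time bound. An answer "nonempty" is always correct. For a fixed nonempty query, each tree succeeds with probability at least $3/8$.

The partition at a node is deterministic, each node has $O(1)$ possible children, and the depth is at most $\log_2n$. So only $n^{O(1)}$ vertices can occur over all random choices. A query's behavior depends only on which of these vertices and input points it contains, which leaves $n^{O(1)}$ cases. A union bound proves Part 1, with any desired inverse-polynomial failure probability.

**Part 2.** Put the points at the leaves of a balanced binary tree, and build an emptiness structure at each node. A query descends only into nonempty nodes. At depth $i$ it spends time
$$\widetilde O\big(\min(2^i,2k+1)\,(n/2^i)^{1-\gamma}\big)=\widetilde O\big(n^{1-\gamma}(k+1)^\gamma\big).$$

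**Part 3.** We may assume $r\ge C\log n$ for a large constant $C$. Form samples $P=R_0\supseteq R_1\supseteq\cdots$, keeping each point independently with probability $1/2$ at each step. With high probability the samples are empty after $O(\log n)$ steps. Build a reporting structure for each sample.

Fix weights $u_j\in[-1,1]$. There are $O(n^d)$ distinct sets $E=P\cap h$. Bernstein's inequality and a union bound show that, with high probability, all such $E$ and all levels $i$ satisfy
$$\Big|2^i\sum_{j\in E\cap R_i}u_j-\sum_{j\in E}u_j\Big|=O\Big(\sqrt{2^i|E|\log n}+2^i\log n\Big).\tag{9}$$
With $u_j=1$, this shows that $|E\cap R_{i+1}|<r$ implies $|E\cap R_i|=O(r)$.

Now work upward from the smallest sample. Given a top-$r$ list of $R_{i+1}$, report the points of $R_i$ whose scores strictly exceed the $r$-th score in that list. Use the threshold $-\infty$ if the list has fewer than $r$ points. Only $O(r)$ points are reported. Together with the previous list, they contain a top-$r$ list of $R_i$.

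This finds the top-$r$ lists of all the samples in time $\widetilde O(n^{1-\gamma}r^\gamma)$. ∎

### F.3 Geometric Consequences

**Proof of Corollary 5.2.** Lift $p$ to $(p,|p|^2)$. Nearest and farthest neighbor queries become top-$1$ queries in dimension $d+1$. Making $n$ queries solves bichromatic closest pair and diameter. Euclidean minimum spanning tree reduces to bichromatic closest pair with polylogarithmic overhead [AESW91]. ∎

**Proof of Corollary 5.3.** Build one tree, with the leaf threshold large enough that every class has at least $k$ points. Query all $n$ half-spaces.

Fewer than $k$ half-spaces contain any given class. So $O(1)$ half-spaces are deep at a node $v$, and they account for $O(|P_v|)$ incidences there. Each visit to a leaf accounts for $O(1)$ incidences. By Lemma F.2, every incidence is accounted for with probability at least $1/2$. Hence there are $O(n^{7/4}+n^{2-\gamma})=O(n^{2-\gamma})$ incidences.

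For the lower bound, [BK03] give $n$ points and $n$ hyperplanes in $\mathbb R^t$ with $n^{2-O(1/t)}$ incidences and no $K_{k,k}$, where $k$ depends only on $t$. The equation $\langle q,p\rangle=\vartheta$ is equivalent to $(\langle q,p\rangle-\vartheta)^2\le0$. This is a half-space condition on the $t(t+3)/2$ monomials of degree one and two in $p$. Take $t=\Theta(\sqrt d)$. ∎

## G Running Time and Error Analysis of Attention

**Proof of Theorem 4.2.** First consider a static cache. For Part 1, report the keys with $\langle q,K_j\rangle>\vartheta$ and evaluate Definition 1.1 on them.

For Part 2, scale so that $\|V\|_\infty=1$, and put $r=\lceil C\epsilon^{-2}\log n\rceil$. If $r\ge n$, scan the cache. Otherwise compute the top-$r$ lists of all the samples $R_i$, as in Section F.2. We may assume that (9) holds when $u$ is the all-ones vector or a column of $V$.

For $\tau\in\mathbb R$, let $E_\tau=\{j:\langle q,K_j\rangle>\tau\}$. Let $i=i(\tau)$ be the least level with $|E_\tau\cap R_i|<r$. All of $E_\tau\cap R_i$ lies in the list for $R_i$, so we can compute
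$$\widehat S_u(\tau)=2^i\sum_{j\in E_\tau\cap R_i}u_j.$$
If $i=0$, this equals $\sum_{j\in E_\tau}u_j$. If $i>0$, then $|E_\tau\cap R_{i-1}|\ge r$, and (9) gives $2^i=O(|E_\tau|/r)$. Applying (9) again, with $C$ large, we obtain in both cases
$$\Big|\widehat S_u(\tau)-\sum_{j\in E_\tau}u_j\Big|\le\frac\epsilon4|E_\tau|.$$

Both activations are continuous, nondecreasing, and vanish at $-\infty$. Therefore
$$\sum_jf(\langle q,K_j\rangle)\,u_j=\int\sum_{j\in E_\tau}u_j\;\mathrm df(\tau).$$
So $\int\widehat S_u\,\mathrm df$ approximates the denominator, and each coordinate of the numerator, to within $\epsilon/4$ times the denominator. The ratio then has error at most $(\epsilon/2)/(1-\epsilon/4)\le\epsilon$.

The integrands are step functions with $O(r\log n)$ breakpoints, so one sweep evaluates them. The total time is $\widetilde O(n^{1-\gamma}r^\gamma+r)=\widetilde O(n^{1-\gamma}\epsilon^{-2\gamma})$.

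To support appends, keep $O(\log n)$ blocks whose sizes are distinct powers of two. When two blocks merge, rebuild with fresh randomness and failure probability inverse-polynomial in $n$. The amortized cost is $\widetilde O(n^\sigma)$. A query adds the numerators and denominators of the blocks, which preserves the error bound. ∎

**Proof of Theorem 5.1.** Apply Theorem 4.2 with $\sigma=3/4$. For a causal mask, alternate appends and queries. Otherwise, perform all appends first. The appends cost $\widetilde O(n^{7/4})$ in total, which is dominated by the bound for the $n$ queries. ∎
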